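\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Bs}{\mathbb{B}_{\star}}
\newcommand{\dng}{{\sim}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\HB}{\mathsf{HB}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\StPM}{\mathsf{StPM}}
\newcommand{\Reg}{\mathsf{RegM}}
\newcommand{\LSt}{\mathsf{LStM}}
\newcommand{\Min}{\mathsf{MinTS}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\db}{\mathsf{db}}
\newcommand{\un}{\mathbf{u}}

\title{On the Number and the Structure of Regular and L-stable Models\\ of Normal Logic Programs}
\author{Claude}
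\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular models and L-stable models are two classical three-valued substitutes for the stable models of a normal logic program.
For programs with function symbols, the possible sets of stable models were determined in the 1990s.
Recently, Trinh, Soliman, Fages and Benhamou identified regular models with minimal stable trap spaces, and asked when L-stable models exist.
Starting from trap spaces, we determine which sets of models these two semantics can produce, for finite or countable programs.

Regular models obey a perfect set theorem: they are countable in number or they contain a Cantor set.
Up to Borel isomorphism, the sets of regular models of countable programs are exactly the non-empty coanalytic sets with this property.
L-stable models obey no constraint beyond being regular and forming a coanalytic set: rules for new atoms can select any coanalytic set of regular models as the L-stable ones.
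For finite programs, the sets of L-stable models are exactly the $\Pi^1_1$ classes, up to computable homeomorphism.
In the topology generated by literals, the metrizable model spaces of countable programs are the non-empty Polish spaces for the first semantics and the coanalytic spaces for the second.
It follows that the existence of an L-stable model of a finite program is $\Sigma^1_2$-complete, even without internal variables, and that one finite program has exactly $|\omega_1^L|$ L-stable models.
The statement that the two semantics of countable programs produce the same non-empty sets of models, up to Borel isomorphism, is equiconsistent with an inaccessible cardinal.
\end{abstract}

\section{Introduction}\label{sec:intro}

A semantics assigns a set of intended models to each Normal Logic Program (NLP), and the range of this assignment measures what the semantics can express.
For the \emph{stable model semantics}~\cite{GL88}, the range is known.
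Marek, Nerode and Remmel~\cite{MNR94} showed that, up to an effective one-to-one correspondence, the sets of stable models of finite programs with function symbols are the sets of infinite paths of computable trees.
In particular, a program has countably many or continuum many stable models.
Reasoning with them lies at the first level of the analytical hierarchy~\cite{Sch95}, even if disjunction is allowed~\cite{EG97}.

Since stable models may not exist, they were generalized to \emph{stable partial models}~\cite{Prz90}, which can leave atoms undefined.
There are two standard ways to keep undefinedness small.
A \emph{regular} (or M-stable) model has a maximal set of literals~\cite{YY94,SZ97,ELS97}, and an \emph{L-stable} model has a minimal set of undefined atoms~\cite{SZ97}.
Their counterparts in abstract argumentation~\cite{Dung95} are the preferred and the semi-stable extensions.
Over finite domains both notions are well understood~\cite{Sac97}.
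For instance, the preferred and the semi-stable semantics of finite frameworks realize the same sets of extensions~\cite{DDLW15}.

Much less is known over infinite domains.
Infinite frameworks may lack semi-stable extensions~\cite{Ver03,CV10}, although finitary ones do not~\cite{BS15}.
Decision problems have been classified for the admissible, complete and stable semantics of computable frameworks~\cite{ASM24,ASM25}, and studied for the preferred semantics of finitary ones~\cite{XL26}.
Trinh et al.~\cite{TSFB26} extended the \emph{trap spaces} of Boolean networks~\cite{KBS15} to programs with function symbols, and proved that the regular models are the minimal stable trap spaces.
They also found a gap in the existence proof for L-stable models in~\cite{SZ97}.
They conjectured that some finite program has no L-stable model, and that every finite program without internal variables has one.
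We know of no analogue of the Marek--Nerode--Remmel theorem for either semantics, nor of a determination of how many models they can have.

In this paper, we prove such analogues for finite and countable programs. The two semantics turn out to be very different.
\begin{enumerate}
\item The regular models of a program are countable in number or contain a Cantor set (Theorem~\ref{thm:perfect}).
Up to Borel isomorphism, this is the only constraint on them besides forming a non-empty coanalytic set (Theorem~\ref{thm:borel}).
In the topology generated by literals, the metrizable spaces of regular models of countable programs are exactly the non-empty Polish spaces (Theorem~\ref{thm:polish}).
\item Every coanalytic set of regular models of a countable program is the set of L-stable models of a larger countable program, once the new atoms are hidden (Theorem~\ref{thm:select}).
Finite programs realize exactly the $\Pi^1_1$ classes, up to computable homeomorphism, and need no internal variables to do so (Theorem~\ref{thm:finite}).
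The empty class already proves the first conjecture of~\cite{TSFB26} mentioned above and refutes the second.
\item The number of L-stable models of a fixed finite program can depend on the universe of set theory, and can lie strictly between $\aleph_0$ and $2^{\aleph_0}$ (Theorem~\ref{thm:number}).
We identify the exact set-theoretic hypothesis under which the two semantics yield the same non-empty sets of models up to Borel isomorphism (Theorem~\ref{thm:equiv}).
\end{enumerate}
The first result does not follow from definability alone, because ZFC does not prove the perfect set property for coanalytic sets.
It comes from the structure of trap spaces, and it holds for all countable Boolean networks of Baire class one.
At Baire class two it is no longer provable in ZFC.

Section~\ref{sec:prelim} fixes notation and lists the set-theoretic results that we use.
Section~\ref{sec:regular} studies minimal trap spaces, and Section~\ref{sec:rep} contains the representation theorems.
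Section~\ref{sec:indep} draws the consequences for existence and counting, and Section~\ref{sec:conclusion} concludes.
The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:af} transfers the classification to argumentation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normal Logic Programs}

A \emph{rule} has the form $a\gets a_1,\dots,a_m,\dng b_1,\dots,\dng b_k$, where $a$, the $a_i$ and the $b_j$ are first-order atoms.
A \emph{countable NLP} is a finite or countably infinite set of rules over a countable alphabet.
A \emph{finite NLP} has finitely many rules and symbols; these are the programs of~\cite{TSFB26}.
We write $\HB_P$ for the Herbrand base of $P$ and $\gr(P)$ for its ground instantiation.
A program is \emph{internal-variable-free} if every variable in the body of a rule occurs in its head.
In programs over the constant $0$ and the unary function symbol $s$, we identify $s^n(0)$ with $n\in\N$.
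For $D\subseteq\N$, we let $\db(D)$ be the set of facts $\{d(n)\mid n\in D\}$.

\subsubsection{Interpretations and Their Topologies}

Let $A$ be a countable set of atoms and let $\Bs=\{0,1,\star\}$.
A \emph{literal} is a pair in $A\times\{0,1\}$.
A set of literals is \emph{consistent} if it does not contain both $(a,0)$ and $(a,1)$ for any $a$.
We identify a three-valued interpretation $I\in\Bs^A$ with the consistent set $\{(a,I(a))\mid I(a)\neq\star\}$, and put $I^{\un}=\{a\mid I(a)=\star\}$.
We say that $J$ \emph{extends} $I$ if $I\subseteq J$; this is written $J\leq_s I$ in~\cite{TSFB26}.
Two interpretations are \emph{consistent} if their union is.
A \emph{state} is a two-valued interpretation, and $\cS(I)\subseteq 2^A$ is the set of states extending $I$.

The \emph{product topology} makes $\Bs^A$ a compact metrizable space, and it is the default.
The \emph{information topology} is generated by the sets $\{I\mid\ell\in I\}$, where $\ell$ is a literal.
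Its open sets are the properties that can be verified by finitely many definite answers.
The two topologies have the same Borel sets.

\subsubsection{Stable Partial, Regular and L-stable Models}

The \emph{guards} of the atoms of $P$ are defined inductively.
If $a\gets a_1,\dots,a_m,\dng b_1,\dots,\dng b_k$ is in $\gr(P)$ and $\Gamma_i$ is a guard of $a_i$ for each $i$, then $\{b_1,\dots,b_k\}\cup\Gamma_1\cup\dots\cup\Gamma_m$ is a guard of $a$.
Guards are finite; they are the rule bodies of the least fixpoint transformation of~\cite{DK89}.
An interpretation \emph{clears} a guard if it makes all its atoms false, and \emph{blocks} it if it makes one of them true.

We use the following equivalent form of the definition in~\cite{Prz90}; see~\cite{AD95}.

\begin{definition}\label{def:models}
An interpretation $I$ is a \emph{stable partial model} of $P$ iff, for every $a\in\HB_P$,
\begin{align}
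I(a)=1 &\iff I\text{ clears some guard of }a,\tag{T}\label{eq:T}\\
I(a)=0 &\iff I\text{ blocks every guard of }a.\tag{F}\label{eq:F}
\end{align}
It is a \emph{regular model} iff moreover no other stable partial model extends it.
It is an \emph{L-stable model} iff moreover no stable partial model $J$ has $J^{\un}\subsetneq I^{\un}$.
The corresponding sets are $\StPM(P)$, $\Reg(P)$ and $\LSt(P)$.
\end{definition}

\begin{example}\label{ex:omega}
Let $P_1=\{a(N)\gets\dng b(N);\ b(N)\gets\dng a(N);\ b(s(N))\gets b(N)\}$.
The only guard of $a(n)$ is $\{b(n)\}$, and the guards of $b(n)$ are the sets $\{a(j)\}$ with $j\leq n$.
For $k\in\N\cup\{\infty\}$, let $M_k$ be the state whose true atoms are the $a(n)$ with $n<k$ and the $b(n)$ with $n\geq k$.
Each $M_k$ satisfies \eqref{eq:T} and \eqref{eq:F}.
Every stable partial model $J$ is extended by $M_k$, where $k$ is least with $J(b(k))=1$, or $k=\infty$ if there is no such number.
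So the $M_k$ are all the regular models, and there are $\aleph_0$ of them.
\end{example}

\subsubsection{Trap Spaces}

A \emph{Boolean network} on a countable set $A$ is a map $\Phi\colon 2^A\to 2^A$.
An interpretation $I$ is a \emph{trap space} of $\Phi$ if $\Phi(\cS(I))\subseteq\cS(I)$.
It is \emph{minimal} if no other trap space extends it. Thus minimality refers to the set of states $\cS(I)$.
We write $\Min(\Phi)$ for the set of minimal trap spaces.

A program $P$ defines two networks on $\HB_P$.
The Gelfond--Lifschitz operator $F_P$ makes $a$ true iff the current state clears a guard of $a$.
The operator $T_P$ makes $a$ true iff the current state satisfies the body of a ground rule for $a$.
Their trap spaces are the \emph{stable} and the \emph{supported} trap spaces of $P$, respectively~\cite{TSFB26}.

\subsection{Set Theory}

We work in ZFC, and our independence statements assume that it is consistent.
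For background, see~\cite{Kec95,Mos09,Jech03}.
The symbols $\Sigma^1_n$, $\Pi^1_n$, $\Delta^1_1$, $\Pi^0_2$ denote lightface classes, and $\Pi^1_1(D)$ etc.\ are their relativizations to $D\subseteq\N$.
A subset of $2^{\N}$ is \emph{coanalytic} iff it is $\Pi^1_1(D)$ for some $D$.
A \emph{coanalytic space} is a homeomorphic copy of a coanalytic subset of a Polish space.
We say that $D$ \emph{codes} $P$ if $\HB_P$ and $\gr(P)$ are computable from $D$. A finite program is coded by $\emptyset$.

A \emph{Cantor set} is a homeomorphic copy of $2^{\N}$.
A set has the \emph{perfect set property} if it is countable or contains a Cantor set.
A \emph{Borel isomorphism} between subsets of Polish spaces is a bijection that preserves relatively Borel sets in both directions.
Borel isomorphisms preserve the perfect set property, since an injective Borel image of $2^{\N}$ is an uncountable Borel set and so contains a Cantor set.

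In the \emph{strong Choquet game} on a space, Player~I plays open sets $U_n$ together with points $x_n\in U_n$.
Player~II answers with open sets $V_n$, subject to $x_n\in V_n\subseteq U_n$ and $U_{n+1}\subseteq V_n$.
Player~II wins if $\bigcap_nV_n\neq\emptyset$.

\begin{lemma}[{\cite[Sections 8, 12 and 15]{Kec95}}]\label{lem:classical}
(1) (Choquet) A non-empty separable metrizable space is Polish iff Player~II has a winning strategy in its strong Choquet game.
(2) Any two uncountable Polish spaces are Borel isomorphic.
(3) A Borel isomorphism between subsets of Polish spaces extends to a Borel isomorphism between Borel supersets.
\end{lemma}

\begin{lemma}[\cite{Mos09}]\label{lem:effective}
The following hold, also relative to any $D$.
(1) Every $\Sigma^1_1$ subset of $(2^{\N})^k$ is the projection of a $\Pi^0_2$ subset of $(2^{\N})^{k+1}$, which can be found effectively.
It is also the projection of the set of paths of a computable tree on $\{0,1\}^k\times\N$.
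(2) Disjoint $\Sigma^1_1$ subsets of $\N$ are separated by a $\Delta^1_1$ set.
(3) (Kleene) The class $\Sigma^1_1$ is closed under the quantifier ``for all $\Delta^1_1$ sets $X\subseteq\N$''.
\end{lemma}

As usual, $L$ is G\"odel's constructible universe, and $\omega_1^{L[D]}$ is the first uncountable ordinal of $L[D]$.

\begin{lemma}[G\"odel, Solovay, Mansfield; see {\cite[Chapters 25 and 26]{Jech03}}, \cite{Kan03} and \cite{Kec75}]\label{lem:L}
(1) A coanalytic set is countable or has cardinality $\aleph_1$ or $2^{\aleph_0}$.
(2) For each $D\subseteq\N$, all $\Pi^1_1(D)$ subsets of $2^{\N}$ have the perfect set property iff $\omega_1^{L[D]}$ is countable.
That this holds for all $D$ is equiconsistent with the existence of an inaccessible cardinal.
(3) The set $2^{\N}\cap L$ is $\Sigma^1_2$.
(4) There is a $\Pi^1_1$ formula that provably defines a subset of $2^{\N}$ of cardinality $|\omega_1^L|$.
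\end{lemma}

For (4), one can take the largest $\Pi^1_1$ set without a Cantor subset~\cite{Kec75}.

\section{Spaces of Minimal Trap Spaces}\label{sec:regular}

The operators of a program are discontinuous in general, but only mildly so.

\begin{definition}
For a Boolean network $\Phi$ and a literal $\ell$, let $\Phi_\ell=\{X\in 2^A\mid\ell\in\Phi(X)\}$.
The network is of \emph{Baire class one} iff every $\Phi_\ell$ is a $G_\delta$ set, and of \emph{Baire class two} iff every $\Phi_\ell$ is an $F_{\sigma\delta}$ set.
\end{definition}

Both $F_P$ and $T_P$ are of Baire class one.
Indeed, guards and rule bodies are finite, so $\Phi_{(a,1)}$ is open and $\Phi_{(a,0)}$ is closed.
By compactness, being a trap space of such a network amounts to countably many requirements, each of which is met by finitely many literals:

\begin{lemma}\label{lem:witness}
Let $\Phi$ be a Boolean network of Baire class one.
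\begin{enumerate}
\item There are families $\cR_{\ell,k}$ of finite sets of literals such that an interpretation $I$ is a trap space iff, for all $\ell\in I$ and $k\in\N$, some member of $\cR_{\ell,k}$ is a subset of $I$.
\item A consistent union of trap spaces is a trap space. Every trap space extends to a minimal one, and distinct minimal trap spaces are inconsistent.
\end{enumerate}
\end{lemma}

We also need some basic facts about programs.
Item~2 above (for programs) and item~2 below are due to~\cite{TSFB26}; we include short direct proofs.
We say that $P$ is \emph{built on} $Q$ if $\HB_Q\subseteq\HB_P$, $\gr(Q)\subseteq\gr(P)$, and no other rule of $\gr(P)$ has its head in $\HB_Q$.

\begin{lemma}\label{lem:basic}
Let $P$ be a countable NLP coded by $D$.
\begin{enumerate}
\item An interpretation is a stable trap space iff it satisfies the left-to-right implications of \eqref{eq:T} and \eqref{eq:F}.
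\item $\Reg(P)=\Min(F_P)$. The L-stable models are the regular models $I$ for which $I^{\un}$ is minimal among regular models.
\item If $P$ is built on $Q$, then restriction to $\HB_Q$ maps $\Reg(P)$ onto $\Reg(Q)$.
\item The set of stable trap spaces and $\StPM(P)$ are arithmetical in $D$. The sets $\Reg(P)$ and $\LSt(P)$ are $\Pi^1_1(D)$. This holds uniformly in $P$.
\end{enumerate}
\end{lemma}

Item~4 leaves room for $\aleph_1<2^{\aleph_0}$ regular models. Our first main result excludes this.

\begin{theorem}[\textbf{main result}]\label{thm:perfect}
If $\Phi$ is a Boolean network of Baire class one on a countable set, then $\Min(\Phi)$ is countable or contains a Cantor set.
In particular, this holds for the regular models and for the minimal supported trap spaces of every countable NLP.
\end{theorem}

The proof is a fusion argument in the tradition of Cantor and Bendixson.
Its closest relatives are Feng's open graph theorem for analytic sets~\cite{Feng93} and the perfect set theorem of Mummert and Stephan for Hausdorff spaces of maximal filters~\cite{MS10}.
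Feng's theorem, applied to the inconsistency graph of trap spaces, gives another route to the alternative between countably many and continuum many.
For the classification we need a Cantor set consisting of \emph{minimal} trap spaces.

By Lemma~\ref{lem:L}(2), the next proposition shows that the theorem fails for Baire class two if $V=L$.

\begin{proposition}\label{prop:sharp}
For every non-empty coanalytic $C\subseteq2^{\N}$, there is a Boolean network $\Phi$ of Baire class two such that $\Min(\Phi)$ is homeomorphic to $C$.
\end{proposition}

The countable case of Theorem~\ref{thm:perfect} has a dynamical characterization: one fixed countable set of states meets every trap space.

\begin{theorem}\label{thm:effective}
Let $P$ be a countable NLP coded by $D$.
Then $\Reg(P)$ is countable iff $\cS(I)$ contains a $\Delta^1_1(D)$ state for every stable trap space $I$.
In that case, every regular model is a $\Sigma^1_1(D)$ set of literals.
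\end{theorem}

We now turn to the information topology, in which $\Reg(P)$ is Hausdorff by Lemma~\ref{lem:witness}(2).
A space of stable models is always zero-dimensional.
Undefined atoms allow regular models to form spaces such as the real line.

\begin{theorem}[\textbf{main result}]\label{thm:polish}
A metrizable space is homeomorphic to $\Reg(P)$ with the information topology, for some countable NLP $P$, iff it is non-empty and Polish.
\end{theorem}

The program in the proof uses formal balls, as in domain theory~\cite{EH98}.
The use of the Choquet game for the converse follows~\cite{MS10}.

\section{Relationships between Regular and L-stable Models}\label{sec:rep}

\subsection{An All-or-Nothing Test}

Our constructions share one finite block of rules.
It guesses a set $Y$ and checks a $\Pi^0_2$ property of it. If no guess can pass the check, the whole block stays undefined.
This is an infinitary relative of the device used in~\cite{DB02} for finite argumentation frameworks.

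Let $W\subseteq2^{\N}\times2^{\N}$ be $\Pi^0_2$, and put $W_D=\{Y\mid(D,Y)\in W\}$.
From a definition of $W$ we can compute a deterministic register machine with oracles $D$ and $Y$ that halts on all inputs iff $Y\in W_D$.
On input $n$, it starts at instruction $0$ with registers $(n,0,\dots,0)$.
Each instruction increments a register, or decrements it with a test for zero, or asks an oracle about the content of the first register, or halts.

\begin{definition}\label{def:test}
The finite internal-variable-free program $\Test(W)$ consists of the rules
\begin{align*}
&y(N)\gets\dng\bar y(N); &&\bar y(N)\gets\dng y(N); &&y(N)\gets\dng g;\qquad \bar y(N)\gets\dng g;\\
&f(N)\gets\dng c_0(N,0,\dots,0); &&f(N)\gets\dng\bar y(N),\dng e(N); &&f(N)\gets f(s(N));\\
&g\gets\dng f(0); &&g\gets\dng g,
\end{align*}
together with, for each instruction $i$, the rule $c_i(\vec N)\gets\dng g$ and the following rules. Here $j$ and $j'$ are the possible next instructions.
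\begin{center}
\begin{tabular}{ll}
increment: & $c_i(\dots,N,\dots)\gets c_j(\dots,s(N),\dots)$\\
decrement: & $c_i(\dots,s(N),\dots)\gets c_j(\dots,N,\dots)$;\quad $c_i(\dots,0,\dots)\gets c_{j'}(\dots,0,\dots)$\\
query to $Y$: & $c_i(\vec N)\gets c_j(\vec N),\dng\bar y(N_1)$;\quad $c_i(\vec N)\gets c_{j'}(\vec N),\dng y(N_1)$\\
query to $D$: & $c_i(\vec N)\gets c_j(\vec N),d(N_1)$;\quad $c_i(\vec N)\gets c_{j'}(\vec N),\dng d(N_1)$\\
halt: & $c_i(\vec N)\gets\dng f(0)$.
\end{tabular}
\end{center}
The ground atoms with predicate $y$, $\bar y$, $f$, $g$ or $c_i$ are the \emph{test atoms}.
\end{definition}

Let $Q$ be a countable NLP over $0$ and $s$ that has no test atoms, and whose rules for $d$ are exactly $\db(D)$.
For $M\in\Reg(Q)$, put $e^M=\{n\mid M(e(n))=1\}$. We use the same notation for other unary predicates and interpretations.
We call $Y$ \emph{accepted over $M$} if $Y\in W_D$ and $Y\subseteq e^M$.
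Let $M[Y]$ be the extension of $M$ that makes the following test atoms true and all other test atoms false:
\begin{itemize}
\item $g$, the atoms $y(n)$ with $n\in Y$, and the atoms $\bar y(n)$ with $n\notin Y$;
\item the atoms $c_i(\vec n)$ such that the machine with oracles $D,Y$ halts from the configuration $(i,\vec n)$.
\end{itemize}

\begin{lemma}\label{lem:test}
For $Q$ as above, the regular models of $Q\cup\Test(W)$ are exactly:
\begin{enumerate}
\item the interpretations $M[Y]$, where $M\in\Reg(Q)$ and $Y$ is accepted over $M$;
\item the models $M\in\Reg(Q)$ over which no set is accepted, with all test atoms undefined.
\end{enumerate}
\end{lemma}

\subsection{The Possible Sets of L-stable Models}

By Lemma~\ref{lem:basic}, the L-stable models form a coanalytic set of regular models.
We show that, up to auxiliary atoms, nothing more can be said.
In the next statement, the ground atoms of $Q$ are treated as propositional letters, so that new symbols do not change $\gr(Q)$.

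\begin{theorem}[\textbf{main result}]\label{thm:select}
Let $Q$ be a countable NLP and let $C\subseteq\Reg(Q)$ be coanalytic.
There is a countable NLP $P$ built on $Q$ such that restriction to $\HB_Q$ is a bijection from $\LSt(P)$ onto $C$.
This bijection is a homeomorphism for both the product topology and the information topology.
\end{theorem}

The program $P$ has two modes.
In the first mode, it records a regular model of $Q$ in a set of undefined atoms, which makes different regular models incomparable. A similar recording is used for finite frameworks in~\cite{DW11}.
In the second mode, it guesses a stable partial model outside $C$, with a certificate of this fact, and records the guess instead.
The models of the second mode then beat exactly the unwanted models of the first mode.
None of them is L-stable itself, because every certificate can be improved.

When $Q$ simply guesses a subset of $\N$, the construction is finite and effective.

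\begin{theorem}[\textbf{main result}]\label{thm:finite}
From a definition of a $\Pi^1_1$ set $C\subseteq2^{\N}\times2^{\N}$, one can compute a finite internal-variable-free NLP $P$ over $0$ and $s$ with the following property.
For every $D\subseteq\N$, there is a homeomorphism between $C_D=\{x\mid(D,x)\in C\}$ and $\LSt(P\cup\db(D))$ that is computable from $D$ in both directions.

In particular, up to computable homeomorphism, the sets of L-stable models of finite NLPs are exactly the $\Pi^1_1$ subsets of $2^{\N}$.
\end{theorem}

Applying Theorem~\ref{thm:select} to the programs of Theorem~\ref{thm:polish}, we also obtain:

\begin{corollary}\label{cor:coanalytic}
A metrizable space is homeomorphic to $\LSt(P)$ with the information topology, for some countable NLP $P$, iff it is a coanalytic space.
\end{corollary}

For example, in this topology the rationals are a space of L-stable models, but not a space of regular models.

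\subsection{The Possible Sets of Regular Models}

The same test yields a converse of Theorem~\ref{thm:perfect}. No metrizability assumption is needed here.

\begin{theorem}[\textbf{main result}]\label{thm:borel}
Up to Borel isomorphism, the sets of regular models of countable (resp.\ finite) NLPs are exactly the non-empty coanalytic (resp.\ $\Pi^1_1$) subsets of $2^{\N}$ that have the perfect set property.
\end{theorem}

\section{Existence and Independence Results}\label{sec:indep}

Conjecture~C.1 of~\cite{TSFB26} states that finite internal-variable-free programs have L-stable models.
Conjecture~C.2 states that some finite program has none.
Theorem~\ref{thm:finite} with $C=\emptyset$ refutes the former and proves the latter.
For this special case there is also a small example, which adapts the increasing chains of~\cite{Ver03,CV10}.

\begin{example}
Add to the program of Example~\ref{ex:omega} the rules
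\[
w(N)\gets b(N);\quad w(N)\gets w(s(N));\quad t(N)\gets\dng t(N),\dng a(N);\quad t(N)\gets\dng t(N),\dng w(0).
\]
Each $M_k$ extends to exactly one regular model.
All atoms $w(n)$ are true in it if $k$ is finite, and false if $k=\infty$.
Its undefined atoms are the $t(n)$ with $n\geq k$ if $k$ is finite, and all the $t(n)$ if $k=\infty$.
None of these sets is minimal, so there is no L-stable model.
\end{example}

The full theorem shows how hard the existence question is.

\begin{corollary}\label{cor:exist}
(1) Deciding whether a finite NLP has an L-stable model is $\Sigma^1_2$-complete, even for internal-variable-free programs.
(2) There is a finite internal-variable-free NLP $P$ such that $P\cup\db(D)$ has an L-stable model iff $D\in L$.
Hence the statement that it has one for every $D\subseteq\N$ is independent of ZFC.
\end{corollary}

By Theorem~\ref{thm:perfect}, sets of regular models are never counterexamples to the continuum hypothesis. Sets of L-stable models can be.

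\begin{theorem}\label{thm:number}
A countable NLP has countably many, $\aleph_1$, or $2^{\aleph_0}$ L-stable models.
There is a finite internal-variable-free NLP $P^*$ for which ZFC proves $|\LSt(P^*)|=|\omega_1^L|$.
It is thus consistent with ZFC that this number is $\aleph_0$, that it is $2^{\aleph_0}$, and that it lies strictly between the two.
\end{theorem}

Finally, we determine when the agreement of the two semantics in the finite case survives up to Borel isomorphism.
One inclusion always holds: by Theorem~\ref{thm:finite} and Lemma~\ref{lem:basic}(4), every set of regular models is homeomorphic to a set of L-stable models.

\begin{theorem}[\textbf{main result}]\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item For every countable NLP $P$ that has an L-stable model, $\LSt(P)$ is Borel isomorphic to $\Reg(Q)$ for some countable NLP $Q$.
\item For every countable NLP $P$, the set $\LSt(P)$ has the perfect set property.
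\item For every $D\subseteq\N$, the ordinal $\omega_1^{L[D]}$ is countable.
\end{enumerate}
These statements are equiconsistent with the existence of an inaccessible cardinal.
The versions of 1 and 2 for finite NLPs are both equivalent to the countability of $\omega_1^L$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have classified the sets of regular and of L-stable models of countable normal logic programs; see Table~\ref{tab:summary}.
Regular models inherit a completeness property from trap spaces, and it governs both their number and their topology.
Minimizing the set of undefined atoms destroys this property, since it can perform an arbitrary coanalytic selection.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{3.7cm}|p{5.2cm}|p{5.2cm}}
 & regular models & L-stable models\\\hline
up to Borel isomorphism & non-empty coanalytic sets with the perfect set property (Theorem~\ref{thm:borel}) & all coanalytic sets (Theorem~\ref{thm:finite})\\\hline
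metrizable spaces, in the information topology & non-empty Polish spaces (Theorem~\ref{thm:polish}) & coanalytic spaces (Corollary~\ref{cor:coanalytic})\\\hline
a number strictly between $\aleph_0$ and $2^{\aleph_0}$ & impossible (Theorem~\ref{thm:perfect}) & consistent (Theorem~\ref{thm:number})
\end{tabular}
\caption{The sets of models of countable NLPs.}\label{tab:summary}
\end{table}

Two questions remain open.
Our classification in the information topology covers only metrizable spaces, and we do not know which non-metrizable spaces occur.
It would also be interesting to know whether Theorem~\ref{thm:perfect} holds for the partial semantics of disjunctive programs~\cite{ELS97}, for which~\cite{TSFB26} suggests developing trap spaces.

\appendix

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:regular}}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
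(1) Write $\Phi_\ell=\bigcap_kO_{\ell,k}$ with each $O_{\ell,k}$ open.
Then $I$ is a trap space iff $\cS(I)\subseteq O_{\ell,k}$ for all $\ell\in I$ and all $k$.
The set $\cS(I)$ is the intersection of the downward directed family of compact sets $\cS(w)$, where $w\subseteq I$ is finite.
So $\cS(I)\subseteq O_{\ell,k}$ iff $\cS(w)\subseteq O_{\ell,k}$ for some finite $w\subseteq I$.
Let $\cR_{\ell,k}$ consist of the finite consistent $w$ with $\cS(w)\subseteq O_{\ell,k}$.

(2) The condition in (1) is preserved by consistent unions.
The union of a chain is consistent, so Zorn's lemma gives minimal trap spaces extending any given trap space.
If two minimal trap spaces are consistent, their union is a trap space extending both, so they are equal.
\end{proof}

The empty set of literals is a trap space, so $\Min(\Phi)$ is never empty.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) Every state in $\cS(I)$ clears some guard of $a$ iff the largest state in $\cS(I)$ does, that is, iff $I$ does.
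No state in $\cS(I)$ clears a guard of $a$ iff the smallest one does not, that is, iff $I$ blocks all guards of $a$.

(2) Let $\Psi(I)$ be the set of literals whose right-hand condition in \eqref{eq:T} or \eqref{eq:F} holds for $I$.
This set is consistent, and $\Psi$ is monotone.
The stable partial models are the fixed points of $\Psi$. By (1), the stable trap spaces are the $I$ with $I\subseteq\Psi(I)$.
If $I$ is a trap space then so is $\Psi(I)$, by monotonicity.
Hence a minimal trap space is a fixed point, and clearly a maximal one.
Conversely, a regular model extends to a minimal trap space, which is a fixed point and therefore equal to it.
The claim about L-stable models follows, because every stable partial model extends to a regular model, and a proper extension has strictly fewer undefined atoms.

(3) The atoms of $Q$ have the same guards in $P$ as in $Q$.
By (1), stable trap spaces of $Q$ are stable trap spaces of $P$, and stable trap spaces of $P$ restrict to stable trap spaces of $Q$.
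Let $I\in\Reg(P)$, and let $M\in\Reg(Q)$ extend the restriction of $I$.
Then $I\cup M$ is consistent, hence a trap space, so $M\subseteq I$ and the restriction is $M$.
Conversely, any $M\in\Reg(Q)$ extends to a regular model of $P$, whose restriction must be $M$.

(4) The relation ``$\Gamma$ is a guard of $a$'' is computably enumerable in $D$.
So the implications in \eqref{eq:T} and \eqref{eq:F} are arithmetical in $D$.
Regularity and L-stability each add one universal quantifier over interpretations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Suppose that $\Min(\Phi)$ is uncountable, and enumerate the literals as $\ell_0,\ell_1,\dots$.
For a finite set $w$ of literals, put $[w]=\{M\in\Min(\Phi)\mid w\subseteq M\}$. Call $w$ \emph{large} if $[w]$ is uncountable.
Let $Z$ be the union of all the countable sets $[w]$.
Then $Z$ is countable, and we fix an enumeration of it.
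If $w$ is large, then $[w]\setminus Z$ is uncountable.
If $M\in\Min(\Phi)\setminus Z$, then every finite subset of $M$ is large.

A large set $w$ has large supersets of each of the following kinds.
\begin{itemize}
\item[(a)] Given $M'\in Z$, one that is inconsistent with $M'$.
Pick $M\in[w]\setminus Z$. By Lemma~\ref{lem:witness}(2), some literal of $M$ is opposite to a literal of $M'$. Add it to $w$.
\item[(b)] Given $\ell\in w$ and $k$, one that includes a member of $\cR_{\ell,k}$.
Pick $M\in[w]\setminus Z$, and add a member of $\cR_{\ell,k}$ that is a subset of $M$.
\item[(c)] Given $\ell$, a set $w'$ such that $\ell\in w'$ or $w'\cup\{\ell\}$ is not large.
Take $w\cup\{\ell\}$ if it is large, and $w$ otherwise.
\item[(d)] Two that are inconsistent with each other.
Pick two members of $[w]\setminus Z$ and use a pair of opposite literals from them.
\end{itemize}
We define large sets $w_\sigma$ for finite binary strings $\sigma$, starting with the empty set for the empty string.
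Let $\sigma$ have length $n$.
Enlarge $w_\sigma$ by (a) for the $n$th member of $Z$, if there is one; then by (b) for all $\ell\in w_\sigma$ and $k\leq n$; then by (c) for $\ell_n$.
Call the result $w'_\sigma$. Apply (d) to it to obtain $w_{\sigma0}$ and $w_{\sigma1}$.

For $x\in2^{\N}$, let $I_x=\bigcup_nw_{x\restriction n}$.
This set is consistent, and it is a trap space by (b).
Let $M$ be a minimal trap space extending it. By (a), $M\notin Z$.
If $\ell_n\in M$, then $w'_{x\restriction n}\cup\{\ell_n\}$ is a finite subset of $M$, hence large, and (c) gives $\ell_n\in w'_{x\restriction n}$.
Therefore $I_x=M$ is minimal, and $\ell_n\in I_x$ iff $\ell_n\in w'_{x\restriction n}$.
The latter shows that $x\mapsto I_x$ is continuous for the product topology.
The map is injective by (d), so its image is a Cantor set.

The last claim of the theorem is the case of $F_P$ and $T_P$, by Lemma~\ref{lem:basic}(2).
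\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose a $G_\delta$ set $V\subseteq2^{\N}\times2^{\N}$ whose projection is the complement of $C$.
Let $A$ consist of two copies of $\N$, so that states are pairs $(x,v)$. Put
\[
\Phi(x,v)=\begin{cases}(\N\setminus x,\ \N\setminus v)&\text{if }(x,v)\in V,\\ (x,\ \N\setminus v)&\text{otherwise.}\end{cases}
\]
Each $\Phi_\ell$ is the union of a $G_\delta$ set and an $F_\sigma$ set, so $\Phi$ is of Baire class two.
No trap space fixes an atom of the second copy.
Let $I_x$ fix the first copy to $x$ and leave the second undefined.
For $x\in C$, it is a trap space, and hence a minimal one.
If a trap space $I$ fixes some atom, then $\cS(I)\cap V=\emptyset$, so every $x$ with $I\subseteq I_x$ lies in $C$.
The empty trap space is not minimal, as $C\neq\emptyset$.
Thus $\Min(\Phi)=\{I_x\mid x\in C\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effective}]
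The argument follows the usual proof of the effective perfect set theorem~\cite{Mos09}.
We may assume that $\HB_P$ is infinite, and we identify it with $\N$. All classes are relative to $D$.
Let $H$ be the set of stable trap spaces $I$ such that $\cS(I)$ contains no $\Delta^1_1$ state.

Suppose that $H=\emptyset$.
There are countably many $\Delta^1_1$ states, and the sets $\cS(M)$ for $M\in\Reg(P)$ are pairwise disjoint. So $\Reg(P)$ is countable.
Moreover, let $M\in\Reg(P)$ and let $X\in\cS(M)$ be $\Delta^1_1$.
Every stable trap space $I$ with $X\in\cS(I)$ is consistent with $M$, and hence is a subset of $M$.
So $\ell\in M$ iff there is a stable trap space $I$ with $\ell\in I$ and $X\in\cS(I)$. This is a $\Sigma^1_1$ condition.

Suppose that $H\neq\emptyset$.
By Lemma~\ref{lem:effective}(3), $H$ is $\Sigma^1_1$. So it is the projection of the set of paths of a computable tree on $\Bs\times\N$.
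For a node $\tau$, let $H_\tau$ be the projection of the set of paths through $\tau$.

We claim that every non-empty $H_\tau$ has two inconsistent members.
Otherwise, the atoms that are true in some member of $H_\tau$ and the atoms that are false in some member form two disjoint $\Sigma^1_1$ sets.
A $\Delta^1_1$ set separating them is a state extending every member of $H_\tau$, which contradicts $H_\tau\subseteq H$.

Thus every node that lies on a path has two extensions that lie on paths and give some atom the values $0$ and $1$, respectively.
Iterating, we obtain $2^{\aleph_0}$ pairwise inconsistent stable trap spaces. They extend to distinct regular models.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polish}]
``$\Rightarrow$''
The space $\Reg(P)=\Min(F_P)$ is non-empty, and the sets $[w]=\{M\in\Reg(P)\mid w\subseteq M\}$ with $w$ finite form a countable base.
By Lemma~\ref{lem:classical}(1), it suffices to give a winning strategy for Player~II.

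Put $w_{-1}=\emptyset$.
When Player~I plays $M_n\in U_n\subseteq[w_{n-1}]$, Player~II chooses a finite $w_n$ with $w_{n-1}\subseteq w_n\subseteq M_n$ and $[w_n]\subseteq U_n$.
Since $M_n$ is a trap space, $w_n$ can be chosen to include a member of $\cR_{\ell,k}$ for all $\ell\in w_{n-1}$ and $k\leq n$.
Player~II plays $V_n=[w_n]$.
By Lemma~\ref{lem:witness}, $\bigcup_nw_n$ is a stable trap space and extends to a regular model. This model lies in every $V_n$.

``$\Leftarrow$''
Let $\Omega$ be a non-empty Polish space with a complete metric $\rho$.
A \emph{ball} is a pair $b=(c,\varepsilon)$, where $c$ is in a fixed countable dense set and $\varepsilon>0$ is rational.
It \emph{contains} $z$ if $\rho(z,c)<\varepsilon$.
For $b'=(c',\varepsilon')$, write
\[
b'\ll b\ \text{ if }\ \rho(c,c')+\varepsilon'<\varepsilon\text{ and }\varepsilon'\leq\varepsilon/2,
\qquad
b'\perp b\ \text{ if }\ \rho(c,c')>\varepsilon+\varepsilon'.
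\]
Let $P$ have the following rules for each ball $b$:
\[
\mathit{in}_b\gets\dng\mathit{in}_b;\quad
\mathit{in}_b\gets\dng\mathit{out}_{b'}\ \ (b'\ll b);\quad
\mathit{out}_b\gets\dng\mathit{in}_b;\quad
\mathit{out}_b\gets\dng\mathit{out}_{b'}\ \ (b'\perp b).
\]
For $z\in\Omega$, let $M_z$ make $\mathit{in}_b$ true and $\mathit{out}_b$ false if $\rho(z,c)<\varepsilon$, and make $\mathit{out}_b$ true if $\rho(z,c)>\varepsilon$.
All other values are undefined.

We check with Lemma~\ref{lem:basic}(1) that $M_z$ is a stable trap space.
If $\rho(z,c)<\varepsilon$, a small enough ball $b'$ containing $z$ satisfies $b'\ll b$, so a guard of $\mathit{in}_b$ is cleared.
In this case $\rho(z,c')>\varepsilon'$ for all $b'\perp b$, so all guards of $\mathit{out}_b$ are blocked.
If $\rho(z,c)>\varepsilon$, a small enough ball $b'$ containing $z$ satisfies $b'\perp b$, so a guard of $\mathit{out}_b$ is cleared.

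Now let $I$ be any stable trap space, and let $\mathcal B=\{b\mid I(\mathit{out}_b)=0\}$.
No $\mathit{in}_b$ is false, because of its guard $\{\mathit{in}_b\}$. So Lemma~\ref{lem:basic}(1) gives:
\begin{itemize}
\item[(i)] if $b\in\mathcal B$, then $\mathit{in}_b$ is true and no $b'\perp b$ is in $\mathcal B$;
\item[(ii)] if $\mathit{in}_b$ is true, then some $b'\ll b$ is in $\mathcal B$;
\item[(iii)] if $\mathit{out}_b$ is true, then some $b'\perp b$ is in $\mathcal B$.
\end{itemize}
If $\mathcal B=\emptyset$, then $I=\emptyset$.
Otherwise, by (i) and (ii), every $b\in\mathcal B$ starts an infinite chain $b\gg b_1\gg b_2\gg\cdots$ in $\mathcal B$.
Its centres form a Cauchy sequence. The limit lies in the closed ball given by $b_1$, and so is contained in $b$.
By (i), all such chains in $\mathcal B$ have the same limit $z$.
So all balls of $\mathcal B$ contain $z$, and (ii) and (iii) give $I\subseteq M_z$.

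Distinct points give inconsistent $M_z$. Hence $\Reg(P)=\{M_z\mid z\in\Omega\}$.
For each literal $\ell$, the set $\{z\mid\ell\in M_z\}$ is open, and these sets include a base of $\Omega$.
So $z\mapsto M_z$ is a homeomorphism.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rep}}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We first list the guards.
\begin{itemize}
\item The guards of $g$ are $\{f(0)\}$ and $\{g\}$.
\item The guards of $y(n)$ are $\{\bar y(n)\}$ and $\{g\}$, and symmetrically for $\bar y(n)$.
\item The guards of $f(n)$ are $\{c_0(k,\vec0)\}$ and $\{\bar y(k),e(k)\}$, for $k\geq n$.
\item The atom $c_i(\vec n)$ has the guard $\{g\}$.
Its guards that do not contain $g$ come from the finite sequences of machine steps that lead from $(i,\vec n)$ to a halting instruction.
The oracle answers in such a sequence are arbitrary, except that positive answers about $D$ are correct.
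The guard consists of $f(0)$ and of the atoms $\bar y(k)$, $y(k)$ and $d(k)$ for the answers $k\in Y$, $k\notin Y$ and $k\notin D$, respectively.
\end{itemize}
Every $M\in\Reg(Q)$ makes $d(k)$ true for $k\in D$ and false otherwise. This gives the following fact.

\begin{quote}
$(*)$ Let $I$ extend some $M\in\Reg(Q)$, make $g$ true and $f(0)$ false, and agree with $M[Y]$ on $y$ and $\bar y$.
If the machine with oracles $D,Y$ halts from $(i,\vec n)$, then $I$ clears a guard of $c_i(\vec n)$. Otherwise $I$ blocks all its guards.
\end{quote}
In the first case, take the guard of the actual run.
In the second case, every guard contains $g$ or records a wrong answer, and the atom of a wrong answer is true.

If $Y$ is accepted over $M$, then $M[Y]$ is a stable trap space.
The conditions of Lemma~\ref{lem:basic}(1) are immediate for $g$, $y$ and $\bar y$, and follow from $(*)$ for the $c_i$.
The guards of $f(n)$ are blocked because $Y\in W_D$ and $Y\subseteq e^M$.

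Now let $I$ be a regular model of $Q\cup\Test(W)$. By Lemma~\ref{lem:basic}(3), its restriction $M$ is in $\Reg(Q)$.
The atom $g$ is not false, because of its guard $\{g\}$.

\emph{Case 1: $g$ is undefined.}
No atom with predicate $y$, $\bar y$ or $c_i$ is false, since the guard $\{g\}$ is not blocked.
The atom $f(0)$ is not false, since otherwise $g$ would be true.
Every guard of a test atom contains one of these atoms or $g$, so no test atom is true.
Then no $f(n)$ is false, since $\{c_0(n,\vec0)\}$ is not blocked.
Hence $I=M$.

\emph{Case 2: $g$ is true.}
Then $f(0)$ is false, and all its guards are blocked. So every $f(n)$ is false.
By \eqref{eq:T} and \eqref{eq:F}, the atoms $y(n)$ and $\bar y(n)$ have opposite Boolean values or are both undefined.
In the latter case, making $y(n)$ true and $\bar y(n)$ false would give a stable trap space properly extending $I$, which is impossible.
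So $I$ agrees with $M[Y]$ on $y$ and $\bar y$, where $Y=y^I$.
By $(*)$, \eqref{eq:T} and \eqref{eq:F}, we get $I=M[Y]$.
Since the guards of $f(0)$ are blocked, $Y$ is accepted over $M$.

We have shown that every regular model is among the stable trap spaces $M$ and $M[Y]$, with $M\in\Reg(Q)$ and $Y$ accepted over $M$.
The only proper inclusions among these are $M\subsetneq M[Y]$.
As every stable trap space extends to a regular model, the lemma follows.
\end{proof}

For a set $u$ of even numbers and $v,z\subseteq\N$, put
\[
\langle u,v,z\rangle=u\cup\{4n+1\mid n\in v\}\cup\{4n+3\mid n\in z\}.
\]
Every subset of $\N$ can be written in this form in exactly one way.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
\emph{Step 1: a normal form.}
We may assume that $Q$ is over $0$ and $s$ and has a unary predicate $p$ such that:
\begin{itemize}
\item[(N1)] for every $J\in\StPM(Q)$, the set $p^J$ consists of even numbers;
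\item[(N2)] for every $M\in\Reg(Q)$, we have $p^M\neq\emptyset$, and the only $J\in\StPM(Q)$ with $p^M\subseteq p^J$ is $M$.
\end{itemize}
To arrange this, enumerate the atoms of $Q$ as $a_0,a_1,\dots$, and add the fact $p(0)$ and the rules $p(2n+2)\gets a_n$ for a new predicate $p$.
Each stable partial model extends uniquely: $p(2n+2)$ copies the value of $a_n$, and the other new atoms have constant values.
If $p^M\subseteq p^J$, then all true atoms of $M$ are true in $J$. By \eqref{eq:F}, all false atoms of $M$ are then false in $J$. So $J=M$ when $M$ is regular.

\emph{Step 2: the program.}
Choose $D$ that codes $Q$ and makes $C$ a $\Pi^1_1(D)$ set. Then
\[
K=\{\emptyset\}\cup\{p^J\mid J\in\StPM(Q)\setminus C\}
\]
is $\Sigma^1_1(D)$. So there is a $\Pi^0_2(D)$ set $V$ such that $u\in K$ iff $(u,v)\in V$ for some $v$.
Choose a $\Pi^0_2$ set $W$ with
\[
W_D=\{\langle u,v,z\rangle\mid (u,v)\in V,\text{ and both }z\text{ and }\N\setminus z\text{ are infinite}\}.
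\]
The family $W_D$ is non-empty and does not contain $\emptyset$.
It has no maximal member under inclusion, because a number can always be added to $z$.
Using new predicates, let $P$ consist of $Q$, $\db(D)$, $\Test(W)$ and the rules
\begin{gather}
h\gets\dng e(0);\qquad e(N)\gets\dng h;\label{eq:switch}\\
r(N)\gets p(N),\dng e(0);\qquad t(N)\gets\dng t(N),\dng r(N),\dng y(N).\label{eq:record}
\end{gather}

\emph{Step 3: its regular models.}
The rules \eqref{eq:switch} have two regular models.
In the \emph{first mode}, $h$ is true and all $e(n)$ are false. In the \emph{second mode}, these values are reversed.
The programs $Q$, $\db(D)$ and \eqref{eq:switch} have disjoint atoms, so a regular model of their union is given by some $M\in\Reg(Q)$ and a mode.

Add $\Test(W)$ and apply Lemma~\ref{lem:test}.
In the first mode, no set is accepted, so all test atoms are undefined.
In the second mode, the accepted sets are the members of $W_D$, and each gives one regular model.

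Finally add \eqref{eq:record}.
By \eqref{eq:T} and \eqref{eq:F}, the atom $r(n)$ has the value of $p(n)$ in the first mode and is false in the second.
The atom $t(n)$ is never true, and it is false iff $r(n)$ or $y(n)$ is true.
So, by Lemma~\ref{lem:basic}(3), each regular model found so far extends to exactly one regular model of $P$, and there are no others.

Call them $A_M$ in the first mode and $B_{M,Y}$ in the second, where $M\in\Reg(Q)$ and $Y\in W_D$.
If $\Theta$ is the set of test atoms, then
\begin{align*}
A_M^{\un}&=M^{\un}\cup\{t(n)\mid n\notin p^M\}\cup\Theta\cup\{r(n)\mid M(p(n))=\star\},\\
B_{M,Y}^{\un}&=M^{\un}\cup\{t(n)\mid n\notin Y\}.
\end{align*}

\emph{Step 4: its L-stable models.}
By Lemma~\ref{lem:basic}(2), it suffices to compare regular models.
\begin{itemize}
\item[(a)] Every $Y\in W_D$ has a proper superset $Y'\in W_D$, and then $B_{M,Y'}^{\un}\subsetneq B_{M,Y}^{\un}$. So no $B_{M,Y}$ is L-stable.
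\item[(b)] Let $M\notin C$. Then $p^M\in K$, so some $Y\in W_D$ includes $p^M$. Hence $B_{M,Y}^{\un}\subsetneq A_M^{\un}$, and $A_M$ is not L-stable.
\item[(c)] Let $M\in C$, and let $I$ be a regular model of $P$ with $I^{\un}\subseteq A_M^{\un}$.
Suppose that $I=B_{M',Y}$ with $Y=\langle u,v,z\rangle$.
Comparing the atoms $t(n)$ gives $p^M\subseteq Y$, so $p^M\subseteq u$ by (N1).
Since $p^M\neq\emptyset$ and $u\in K$, we have $u=p^J$ for some $J\in\StPM(Q)\setminus C$. By (N2), $J=M$, a contradiction.
So $I=A_{M'}$ for some $M'$. Then $p^M\subseteq p^{M'}$, and $M'=M$ by (N2).
Thus $I=A_M$, and $A_M$ is L-stable.
\end{itemize}
Therefore $\LSt(P)=\{A_M\mid M\in C\}$.
For each literal $\ell$ of $P$, the condition $\ell\in A_M$ is either independent of $M$ or equivalent to $\ell'\in M$ for one fixed literal $\ell'$ of $Q$.
So $M\mapsto A_M$ is continuous for both topologies, and so is its inverse, the restriction map.
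\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $Q_0$ be the program
\[
m(0);\quad m(s^4(N))\gets m(N);\quad p(N)\gets m(N),\dng p(s^2(N));\quad p(s^2(N))\gets m(N),\dng p(N).
\]
The only guard of $p(4n)$ is $\{p(4n+2)\}$, the only guard of $p(4n+2)$ is $\{p(4n)\}$, and the odd atoms $p(2n+1)$ have none.
So the regular models of $Q_0$ are two-valued. They are the models $M_x$, for $x\subseteq\N$, with
\[
p^{M_x}=\hat x:=\{4n\mid n\in x\}\cup\{4n+2\mid n\notin x\}.
\]
The program $Q_0$ satisfies (N1) and (N2).

Carry out Steps 2--4 of the previous proof for $Q_0$ and the set $\{M_x\mid x\in C_D\}$.
The relation ``$u\in K$'' is $\Sigma^1_1$ in the pair $(D,u)$.
So, by Lemma~\ref{lem:effective}(1), a single $\Pi^0_2$ set $W$ serves for all $D$, and it can be found effectively.
Let $P$ consist of $Q_0$, $\Test(W)$, \eqref{eq:switch} and \eqref{eq:record}.
This program is finite and internal-variable-free, and
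\[
\LSt(P\cup\db(D))=\{A_{M_x}\mid x\in C_D\}.
\]
By Step~3, $A_{M_x}$ is computable from $x$ and $D$, and $x$ can be read off from the atoms $p(4n)$.

For the last claim, take $D=\emptyset$. The converse is Lemma~\ref{lem:basic}(4), after coding each truth value by two bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coanalytic}]
``$\Leftarrow$''
Let $C$ be a coanalytic subset of a Polish space $\Omega$, which we may take to be non-empty.
The map $z\mapsto M_z$ of Theorem~\ref{thm:polish} is injective and Borel, hence a Borel isomorphism onto a Borel set.
So it maps $C$ to a coanalytic set of regular models, and Theorem~\ref{thm:select} applies.

``$\Rightarrow$''
If $\LSt(P)$ is metrizable in the information topology, then it is homeomorphic to a subset $C$ of a Polish space, because it is second countable.
This homeomorphism is a Borel isomorphism between $C$ and the coanalytic subset $\LSt(P)$ of $\Bs^{\HB_P}$.
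By Lemma~\ref{lem:classical}(3), $C$ is coanalytic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
The conditions are necessary by Lemmas~\ref{lem:witness} and~\ref{lem:basic} and Theorem~\ref{thm:perfect}.
Conversely, let $C\subseteq2^{\N}$ be a non-empty $\Pi^1_1(D)$ set with the perfect set property. In the finite case, $D=\emptyset$.

Suppose that $C$ is countable. Then any bijection with a set of models is a Borel isomorphism.
If $C$ is infinite, we use Example~\ref{ex:omega}.
If $|C|=n$, we use atoms $a_1,\dots,a_n$ with one rule each, where the body for $a_i$ consists of all $\dng a_j$ with $j\neq i$.
The regular models are the $n$ states with exactly one true atom.

Now suppose that $C$ contains a Cantor set $Z$.
Let $V$ be a $\Pi^0_2(D)$ set such that $x\notin C$ iff $(x,v)\in V$ for some $v$.
Choose a $\Pi^0_2$ set $W$ with $W_D=\{\langle\hat x,v,\emptyset\rangle\mid(x,v)\in V\}$.
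Let $Q$ consist of $Q_0$, $\db(D)$ and the rules
\[
e(N)\gets p(N);\qquad e(s(N))\gets m(N);\qquad e(s^3(N))\gets m(N).
\]
The regular models of $Q$ are the unique extensions of the $M_x$, which we again call $M_x$.
The set $e^{M_x}$ consists of $\hat x$ and all odd numbers.
So a member $\langle\hat{x'},v,\emptyset\rangle$ of $W_D$ is accepted over $M_x$ iff $x'=x$. By Lemma~\ref{lem:test},
\[
\Reg(Q\cup\Test(W))=\{M_x\mid x\in C\}\ \cup\ \{M_x[\langle\hat x,v,\emptyset\rangle]\mid(x,v)\in V\}.
\]
The value of $g$ separates the two parts. Both parametrizations are Borel and have continuous inverses.
So this set is Borel isomorphic to the disjoint union $C\sqcup V$.
As $V$ is a $G_\delta$ set, $Z\sqcup V$ is an uncountable Polish space, and it is Borel isomorphic to $Z$ by Lemma~\ref{lem:classical}(2).
Combining this isomorphism with the identity on $C\setminus Z$, we see that $C\sqcup V$ is Borel isomorphic to $C$.
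\end{proof}

\subsection{Proofs for Section~\ref{sec:indep}}

\begin{proof}[Proof of Corollary~\ref{cor:exist}]
(1) Membership in $\Sigma^1_2$ follows from Lemma~\ref{lem:basic}(4).
Every $\Sigma^1_2$ subset of $\N$ has the form $\{i\mid C_i\neq\emptyset\}$, where the sets $C_i\subseteq2^{\N}$ are uniformly $\Pi^1_1$.
Theorem~\ref{thm:finite} computes from $i$ a finite internal-variable-free program that has an L-stable model iff $C_i\neq\emptyset$.

(2) By Lemma~\ref{lem:L}(3), there is a $\Pi^1_1$ set $C$ such that $D\in L$ iff $C_D\neq\emptyset$. Apply Theorem~\ref{thm:finite}.
The statement $2^{\N}\subseteq L$ holds in $L$ and fails after adding a Cohen real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
The first claim follows from Lemmas~\ref{lem:basic}(4) and~\ref{lem:L}(1).
To obtain $P^*$, apply Theorem~\ref{thm:finite} to the formula of Lemma~\ref{lem:L}(4). The program depends only on that formula.
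The cardinal $|\omega_1^L|$ is $2^{\aleph_0}$ in $L$.
It is $\aleph_0$ after collapsing $\omega_1^L$.
It is $\aleph_1<2^{\aleph_0}$ after adding $\aleph_2$ Cohen reals to $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Statement~1 implies statement~2 by Theorem~\ref{thm:perfect}, since Borel isomorphisms preserve the perfect set property.
Statement~2 implies statement~1 by Lemma~\ref{lem:basic}(4) and Theorem~\ref{thm:borel}.
By Theorem~\ref{thm:finite} and Lemma~\ref{lem:basic}(4), statement~2 holds iff all coanalytic subsets of $2^{\N}$ have the perfect set property.
By Lemma~\ref{lem:L}(2), this is equivalent to statement~3 and has the stated consistency strength.
For finite programs, the same argument applies with $D=\emptyset$.
\end{proof}

\section{Transfer to Abstract Argumentation}\label{app:af}

An \emph{argumentation framework} is a directed graph whose vertices are called arguments and whose arcs are called attacks.
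A labelling of the arguments by \emph{in}, \emph{out} and \emph{undecided} is \emph{complete} if each argument is in iff all its attackers are out, and out iff some attacker is in~\cite{CG09}.
A complete labelling is \emph{preferred} if no other complete labelling extends its decided part.
It is \emph{semi-stable} if its set of undecided arguments is minimal among complete labellings.

\begin{theorem}
Up to Borel isomorphism, the sets of preferred labellings of countable frameworks are exactly the non-empty coanalytic subsets of $2^{\N}$ with the perfect set property.
The sets of semi-stable labellings are exactly the coanalytic subsets of $2^{\N}$.
Hence the two classes have the same non-empty members iff $\omega_1^{L[D]}$ is countable for every $D\subseteq\N$.
\end{theorem}

\begin{proof}
Given a framework, take the rule $a\gets\dng b$ for each attack of $b$ on $a$, and read true as out and false as in.
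Then \eqref{eq:T} and \eqref{eq:F} define the complete labellings.
So the preferred and the semi-stable labellings are the regular and the L-stable models of a countable NLP. This proves necessity.

Conversely, let $P$ be a countable NLP.
To each atom $a$ we attach the arguments $a$, $\bar a$, and $(a,\Gamma)$ for each guard $\Gamma$ of $a$.
Each $b\in\Gamma$ attacks $(a,\Gamma)$, each $(a,\Gamma)$ attacks $\bar a$, and $\bar a$ attacks $a$.
Now read true as in and false as out.
In a complete labelling, $(a,\Gamma)$ is in iff $\Gamma$ is cleared, and out iff $\Gamma$ is blocked.
So restriction to $\HB_P$ is a bijection from the complete labellings onto $\StPM(P)$.
It is a homeomorphism and preserves extension in both directions.
Theorem~\ref{thm:borel} now gives the claim about preferred labellings.

This translation need not preserve L-stability in general, but it does so for the programs constructed in Theorems~\ref{thm:select} and~\ref{thm:finite}.
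It suffices to compare preferred labellings, so we revisit Step~4 in the proof of Theorem~\ref{thm:select}.
An inclusion between sets of undecided arguments implies the same inclusion between sets of undefined atoms, so (c) still applies.
For (a) and (b), we make three observations.
\begin{itemize}
\item In $A_M$ and $B_{M,Y}$, the labels of the arguments attached to atoms of $Q$ depend only on $M$.
\item The atom $t(n)$ has a single guard, so its three arguments are undecided exactly when it is undefined.
\item In $B_{M,Y}$, all remaining arguments are decided. Their atoms have Boolean values, and each of their guards consists of atoms with Boolean values or contains the true atom $e(0)$.
\end{itemize}
Thus the strict inclusions in (a) and (b) also hold for undecided arguments.
The semi-stable labellings therefore correspond to the L-stable models, and Theorem~\ref{thm:finite} gives every coanalytic subset of $2^{\N}$.
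The last claim follows from Lemma~\ref{lem:L}(2).
\end{proof}

\end{document}
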